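\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{set}[thm]{Setting}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{{\varepsilon}}
\newcommand{\rr}{{\mathbb{R}}}
\newcommand{\rd}{{\rr^d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}{\rm ar}\,}
\newcommand{\vol}{{\rm vol}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title[The asymptotic transport constant in high dimension]
{The asymptotic transport cost of the empirical measure: a two-term expansion in high dimension, for every norm}
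\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limit points, as $N\to\infty$, of $N^{p/d}$ times the expected transport cost of order $p$ between
a law on $\mathbb{R}^d$ and the empirical measure of an $N$-sample. The law is fixed, has a density and a moment
of some order $q>dp/(d-p)$, and $1\leq p\leq \alpha d$ with $\alpha<1/2$ fixed. For every norm, these limit points
exceed the random quantization constant by a relative amount that is exponentially small in $d$.
We find an equivalent of this excess as $d\to\infty$: it is an explicit multiple of the variance of the volume of
the typical Poisson-Voronoi cell.
\end{abstract}

\subjclass[2020]{60F25, 60D05, 49Q22}

\keywords{Empirical measure, Optimal transportation, Random quantization, Poisson-Voronoi tessellation, High dimension}

\maketitle

\section{Introduction}

Let $d\geq 3$ and let $|\cdot|$ be a norm on $\rd$, with open unit ball $K$. Given independent random variables
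$(X_k)_{k\geq1}$ with common law $\mu$, we put $\mu_N=N^{-1}\sum_{k=1}^N\delta_{X_k}$. For two measures $\nu,\nu'$
with the same mass, $\cT_p(\nu,\nu')$ denotes the infimum of $\int|x-y|^p\gamma(\dd x,\dd y)$ over their couplings $\gamma$.
If $1\leq p<d/2$ and $q>dp/(d-p)$, it is known from Dereich-Scheutzow-Schottstedt \cite{dss} and Fournier-Guillin
\cite{fg} that
\begin{equation}\label{FG}
\E[\cT_p(\mu_N,\mu)]\leq C_{d,p,q}\,[\cM_q(\mu)]^{p/q}N^{-p/d},\qquad\hbox{where}\quad \cM_q(\mu)=\int|x|^q\mu(\dd x).
\end{equation}

Fournier \cite{f} obtained explicit values of $C_{d,p,q}$. To assess them, he used the inequality
$$
\cT_p(\mu_N,\mu)\geq \cS_{p,N}(\mu):=\int\min_{k\leq N}|y-X_k|^p\mu(\dd y).
$$
The right-hand side is the {\it random quantization error}, that is, the cost when the weights of the $N$ atoms can be
chosen freely. For $\mu$ with density $f$, and under suitable conditions, see Graf-Luschgy \cite{gl} and
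Luschgy-Pag\`es \cite{lp},
\begin{equation}\label{Ip}
\lim_{N\to\infty}N^{p/d}\E[\cS_{p,N}(\mu)]=\Gamma(1+p/d)I_p(\mu),\qquad\hbox{where}\quad
I_p(\mu)=\frac{\int f^{1-p/d}}{[\vol(K)]^{p/d}}.
\end{equation}
For the uniform law on a ball, $p=1$ and $d$ large, the upper and lower bounds of \cite{f} differ by a factor close to $4$
(maximum norm) or $8$ (Euclidean norm). It is suggested in \cite[Section 2.7]{f} that the lower bound may be rough,
one reason being that it ignores the constraint of equal weights.

\vip

The purpose of this paper is to compute the price of this constraint in high dimension. Assume that $\mu$ has a density and
satisfies the above moment condition, and that $1\leq p\leq\alpha d$ for some fixed $\alpha<1/2$. We show that all the limit
points, as $N\to\infty$, of $N^{p/d}\E[\cT_p(\mu_N,\mu)]/I_p(\mu)$ are equal to
$$
\Gamma(1+p/d)+\frac{p\,\sigma^2}{2d\,\Gamma(2-p/d)}\Big(1+O(e^{-cd})\Big),
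$$
uniformly in the norm, in $p$ and in $\mu$. Here $\sigma^2$ is the variance of the volume of the typical Poisson-Voronoi cell of
the norm, and $\sigma^2\leq 10\times(0.77)^d$. For the uniform law on a convex body, we also find the proportion of the mass
that an optimal coupling does not send to the nearest sample point.

\vip

The existence of limits has been studied, for one or two samples, by Dobri\'c-Yukich \cite{dy},
Barthe-Bordenave \cite{bb}, Dereich-Scheutzow-Schottstedt \cite{dss} and Goldman-Trevisan \cite{gt}. For the Euclidean norm,
Huesmann-Wachtel \cite{hw} recently showed that several boundary conditions lead to the same constant.
These works do not provide the value of the limit. The closest result we know is that of Talagrand \cite{t}: for $p=1$, any
norm and two uniform samples of the cube, he proved an asymptotic upper bound which, in our normalization, reads
$1+O(\log d/d)$. This identifies the constant to first order, but the error is larger than $1-\Gamma(1+1/d)$.
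For two samples, finer predictions have been made in the physics literature, see M\'ezard-Parisi \cite{mp} and
Houdayer-Boutet de Monvel-Martin \cite{hbm}. The order of magnitude of $\sigma^2$ for the Euclidean norm is due to
Alishahi-Sharifitabar \cite{as}.

\vip

It is classical that one transports a density to a discrete measure by attaching a price to each atom, see
Aurenhammer-Hoffmann-Aronov \cite{aha}, and that the prices can be found by Newton's method, see
Kitagawa-M\'erigot-Thibert \cite{kmt}. We show that in high dimension, a single step started from the Voronoi cells, in which the
Hessian is replaced by a multiple of the identity, removes almost all the imbalance. This gives the lower bound.
For the upper bound, the remaining imbalance is only known to be small compared with $\sigma$, while we need to remove it at
a cost small compared with $\sigma^2$. We do so by sliding mass along random segments, which has a quadratic cost for every norm.
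What is left after this step is small enough for the multiscale coupling of \cite{dss,fg,wb,f}.
Uniformity in the norm comes from inequalities of Beckner \cite{be} and Borell \cite{bo}.

\section{Main results}

\subsection{Basic notation}
We write $B(x,r)=\{y:|y-x|<r\}$, we denote by $\vol$ the Lebesgue measure and, for $p\in[1,d/2)$, we put
$$
a=p/d.
$$
Let $\cA_p$ be the set of probability measures on $\rd$ that have a density and satisfy $\cM_q(\mu)<\infty$ for some
$q>dp/(d-p)$. For $\mu\in\cA_p$, the quantity $I_p(\mu)$ of \eqref{Ip} is finite by H\"older's inequality. We set
$$
\beta^-_{d,p}=\inf_{\mu\in\cA_p}\liminf_{N\to\infty}\frac{N^{a}\E[\cT_p(\mu_N,\mu)]}{I_p(\mu)}
\qquad\hbox{and}\qquad
\beta^+_{d,p}=\sup_{\mu\in\cA_p}\limsup_{N\to\infty}\frac{N^{a}\E[\cT_p(\mu_N,\mu)]}{I_p(\mu)}.
$$
These two numbers depend on the norm.

\subsection{The Voronoi cell}
Let $\Pi$ be a Poisson process on $\rd$ with intensity $\vol$, and let $U_1,U_2,U_3$ be independent and uniform on $K$. We introduce
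$$
V_0=\vol\{y:|y|<|y-z|\hbox{ for all }z\in\Pi\},\qquad \sigma^2=\Var V_0,\qquad \cE=\PP(U_1+U_2+U_3\in K),
$$
as well as $\lambda=4/(3\sqrt3)\simeq 0.7698$. We write $\sigma_{(2)}$ and $\sigma_{(\infty)}$ for the values of $\sigma$
corresponding to the Euclidean norm and to the maximum norm.

\begin{prop}\label{sig}
(i) For any $d\geq3$ and any norm, $\frac3{16}\cE\leq\sigma^2\leq10\,\cE$ and $2^{-d}\leq\cE\leq\lambda^d$.
\vip
(ii) There are universal constants $c,C>0$ such that $\sigma\leq(1+Ce^{-cd})\sigma_{(2)}$ for any norm.
\vip
(iii) For the maximum norm, $\cE=(2/3)^d$. As $d\to\infty$,
$$
\sigma^2_{(2)}\sim\frac{3\sqrt{6\pi}}{16\sqrt d}\,\lambda^d\qquad\hbox{and}\qquad
\sigma^2_{(\infty)}\sim\frac{9\pi}{64}\Big(\frac23\Big)^d.
$$
\end{prop}

\subsection{Main result}

\begin{thm}\label{mr}
Fix $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$, such that for all $d\geq3$, all norms on $\rd$ and all
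$p\in[1,\alpha d]$, with $a=p/d$,
$$
\Big|\beta^\pm_{d,p}-\Gamma(1+a)-\frac{a\,\sigma^2}{2\,\Gamma(2-a)}\Big|\leq Ce^{-cd}\,a\,\sigma^2 .
$$
\end{thm}

\subsection{Comments}
By Proposition \ref{sig}, if $p\geq 1$ is fixed and $d\to\infty$,
$$
\beta^\pm_{d,p}-\Gamma(1+p/d)\sim\left\{\begin{array}{ll}
\dfrac{3\sqrt{6\pi}}{32}\,\dfrac p{d^{3/2}}\Big(\dfrac4{3\sqrt3}\Big)^d&\hbox{for the Euclidean norm,}\\[10pt]
\dfrac{9\pi}{128}\,\dfrac pd\,\Big(\dfrac23\Big)^d&\hbox{for the maximum norm.}
\end{array}\right.
$$
Thus the shape of the unit ball has no effect at any order of the expansion in powers of $1/d$. It first appears through
$\sigma^2$, and the Euclidean ball is asymptotically the worst shape.

\vip

The proof of Proposition \ref{low} below, with zero prices, shows that for $\mu\in\cA_p$, all the limit points of
$\E[\cT_p(\mu_N,\mu)]/\E[\cS_{p,N}(\mu)]$ lie in $[1,\beta^+_{d,p}/\Gamma(1+a)]$. The denominator equals
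$\E[\min_{k\leq N}|X_{N+1}-X_k|^p]$, so that it can be estimated without bias from the nearest neighbour distances in a sample of size $N+1$.

\vip

We always let $N\to\infty$ first, with $\mu$ and $d$ fixed. Our results therefore do not replace those of \cite{f}, which hold for
every $N$ and uniformly in $\mu$. The exponent $c$ produced by the proof is small, and we did not try to improve it.

\subsection{An explicit bound and some numerical values}
A much shorter argument gives an estimate that is less precise for large $d$, but has explicit constants and covers all $p\in[1,d/2)$.

\begin{thm}\label{expl}
For all $d\geq3$, all norms on $\rd$ and all $p\in[1,d/2)$,
$$
\Gamma(1+a)\leq\beta^-_{d,p}\leq\beta^+_{d,p}\leq\Gamma(1+a)+\frac{4\times256^p\,\sigma}{1-2^{p-d/2}}.
$$
\end{thm}

Together with $\sigma^2\leq10\,\cE$, this leads to the following values.

\vip
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
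\small
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
norm&$d$&interval&constant of \cite{f}\\\hline
maximum&$100$&$[0.497162,\;0.497166]$&$1.98$\\\hline
maximum&$500$&$[0.499424,\;0.499425]$&$2.00$\\\hline
Euclidean&$100$&$[0.4971,\;0.5006]$&$4.47$\\\hline
Euclidean&$500$&$[0.499424,\;0.499425]$&$4.12$\\\hline
\end{tabular}
\end{center}
{\sc Table 1.} An interval containing all the limit points of $N^{1/d}\E[\cT_1(\mu_N,\mu)]$ when $\mu$ is uniform on
$B(0,1/2)$. The constant in the last column is valid for all $N\geq 1$ and all laws on this ball.
\end{minipage}}
\end{center}

\subsection{The optimal couplings}
Our last result describes how far an optimal coupling is from the nearest neighbour rule. To first order, the answer does not depend on $p$.

\begin{thm}\label{plan}
Fix $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$, with the following property. Consider $d\geq3$, a norm on $\rd$,
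$p\in[1,\alpha d]$ and the uniform law $\mu$ on a convex body. Let $\gamma_N$ be a measurably chosen optimal coupling for
$\cT_p(\mu,\mu_N)$, and let $J_N$ be the $\gamma_N$-mass of the pairs $(y,x)$ such that $|y-x|>\min_{k\leq N}|y-X_k|$. Then
$$
\limsup_{N\to\infty}\Big|\E[J_N]-\frac\sigma{\sqrt\pi}\Big|\leq Ce^{-cd}\sigma.
$$
\end{thm}

\subsection{Plan of the paper}
Section \ref{red} reduces both bounds to local constructions on the Poisson process. Section \ref{vor} deals with the Voronoi cell
and contains the proofs of Proposition \ref{sig} and Theorem \ref{expl}. In Section \ref{resp}, we study how the cells react to small prices.
The two halves of Theorem \ref{mr} are proved in Sections \ref{clow} and \ref{cup}, and Theorem \ref{plan} in Section \ref{cplan}.

\section{Reduction to the Poisson process}\label{red}

The quantities $\beta^\pm_{d,p}$, $\sigma$ and $\cE$ do not change if the norm is multiplied by a constant. We thus work in the
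following setting until the end of the paper.

\begin{set}\label{s1}
(a) We have $1\leq p<d/2$ and $\vol(K)=1$, so that $\vol(B(x,r))=r^d$.
\vip
(b) Quantities attached to a point $x$ of the configuration carry $x$ as an index, like the volume $V_x$ of its Voronoi cell.
When the index is a deterministic point $x$, such as $0$, they are computed in the configuration $\Pi\cup\{x\}$.
\end{set}

We use the Mecke formula, see \cite[Chapter 4]{lape}. It implies that if $F\geq 0$ is unchanged when its three arguments are translated
by the same vector, then
\begin{equation}\label{mtp}
\E\Big[\sum_{x\in\Pi}F(0,x,\Pi)\Big]=\E\Big[\int F(y,0,\Pi\cup\{0\})\dd y\Big].
\end{equation}
For each $y$, the numbers $|y-x|^d$, $x\in\Pi$, form a Poisson process with unit rate on $\rr_+$. In particular, a.s., for almost every $y$
there are no ties between the distances from $y$ to the points of $\Pi$, and $\E[\min_{x\in\Pi}|x|^p]=\Gamma(1+a)$.

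\begin{prop}\label{low}
Let $\psi:\rd\to\rr$ be continuous with compact support, let $\chi:\rr\to\rr$ be bounded and continuous, and put
$w_x=\chi(\sum_{z\in\Pi\setminus\{x\}}\psi(z-x))$. Then
$$
\beta^-_{d,p}\geq\E\Big[\min_{x\in\Pi}(|x|^p-w_x)\Big]+\E[w_0].
$$
\end{prop}

\begin{proof}
Let $\mu\in\cA_p$ have density $f$, and let $\eta>0$ satisfy $\mu(f=\eta)=0$. With $n_k=Nf(X_k)$, we put
$$
w^N_k=n_k^{-a}\,\chi\Big(\sum_{j\leq N,\,j\neq k}\psi\big(n_k^{1/d}(X_j-X_k)\big)\Big)\ind_{\{f(X_k)>\eta\}},
$$
so that $N^a|w^N_k|\leq\eta^{-a}\|\chi\|_\infty$. Integrating $|y-X_k|^p\geq\min_j(|y-X_j|^p-w^N_j)+w_k^N$ against any coupling, we get
\begin{equation}\label{dual}
\cT_p(\mu_N,\mu)\geq\int\min_{k\leq N}(|y-X_k|^p-w^N_k)\mu(\dd y)+\frac1N\sum_{k=1}^Nw^N_k.
\end{equation}
Let $y$ be a Lebesgue point of $f$ with $f(y)>0$. Then $f(y+(Nf(y))^{-1/d}\,\cdot)\to f(y)$ in $L^1_{loc}$. Hence the points
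$(Nf(y))^{1/d}(X_k-y)$, marked by $f(X_k)$, converge in law to the process $\Pi$ with all its marks equal to $f(y)$. Consequently,
$N^a\min_k(|y-X_k|^p-w^N_k)$ converges in law to $f(y)^{-a}\min_{x\in\Pi}(|x|^p-w_x)$ if $f(y)>\eta$, and to a nonnegative variable if
$f(y)<\eta$. These variables are uniformly bounded from below, so that Fatou's lemma applies. Similarly,
$N^a\E[w_1^N]\to\E[w_0]\int_{\{f>\eta\}}f^{1-a}$ by dominated convergence. We conclude by letting $\eta\to0$.
\end{proof}

An {\it allocation with range $R$} is a family of numbers $A_x(y)\geq0$, for $x\in\Pi$ and $y\in\rd$, measurable in $(x,y,\Pi)$, such that

\vip
$\bullet$ $A_x(y)$ is unchanged when $x,y,\Pi$ are translated by the same vector or multiplied by $-1$;

$\bullet$ $\sum_{x\in\Pi}A_x(y)\leq1$ for all $y$;

$\bullet$ the function $A_x$ vanishes outside $B(x,R)$ and is determined by $\Pi\cap B(x,R)$.
\vip

The mass received by $x$ is $M_x=\int A_x(y)\dd y$, and $\E[M_0]\leq 1$ by \eqref{mtp}. The {\it cost} and the {\it defect} of $A$ are
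$$
\cC(A)=\E\Big[\sum_{x\in\Pi}A_x(0)|x|^p\Big]\qquad\hbox{and}\qquad \cD(A)=\Big(\E[(M_0-1)^2]+1-\E[M_0]\Big)^{1/2}.
$$

\begin{prop}\label{up}
For any allocation $A$ with range $R$,
$$
\beta^+_{d,p}\leq\cC(A)+\frac{2(64R)^p}{1-2^{p-d/2}}\Big(\cD(A)+(4R)^{-d/2}\Big).
$$
\end{prop}

\begin{proof}
We denote by $\beta$ the right-hand side and put $\cD=\cD(A)$ and $v=(4R)^d$.

\vip

{\it Step 1.} We set $A'_x=A_x/(M_x\lor1)$, which gives each point a mass at most $1$. The masses left uncoupled are
$m(y)=1-\sum_xA'_x(y)$ and $m'_x=(1-M_x)_+$. Clearly $\E[(m'_0)^2]\leq\cD^2$. Since
$m(y)=[1-\sum_xA_x(y)]+\sum_xA_x(y)(1-1/M_x)_+$, Jensen's inequality and \eqref{mtp} give
$$
\E[m(0)^2]\leq1-\E[M_0]+\E[M_0(1-1/M_0)_+^2]\leq\cD^2.
$$

{\it Step 2.} We fix a compact set $\Omega_1$ with volume $1$, put $\Omega=N^{1/d}\Omega_1$ and keep $A'_x(y)$ only when $x,y\in\Omega$.
This partial coupling has an expected cost at most $N\cC(A)$. It leaves uncoupled the measures
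$\nu(\dd y)=\bar m(y)\ind_\Omega(y)\dd y$ and $\nu'=\sum_{x\in\Pi\cap\Omega}\bar m'_x\delta_x$, where
$$
\bar m(y)=1-\sum_{x\in\Pi\cap\Omega}A'_x(y)\qquad\hbox{and}\qquad\bar m'_x=1-\int_\Omega A'_x(y)\dd y.
$$
The function $k(y)=\E[A'_0(y)]$ is even, so that $\E[\bar m(y)]=\E[\bar m'_y]=1-\int_\Omega k(y-x)\dd x$. Hence
$\E[\nu(Q)]=\E[\nu'(Q)]$ for all Borel sets $Q\subset\Omega$.

Let $\rho(y)\in[0,1]$ be the larger of the $L^2$ norms of $\bar m(y)$ and $\bar m'_y$. Since $\bar m^2\leq m^2+2(\bar m-m)$, and
likewise for $\bar m'$, we have $\rho(y)^2\leq\cD^2+2\int_{\Omega^c}k(y-x)\dd x$. By continuity of translations in $L^1$,
$N^{-1}\int_\Omega\rho^2\leq\cD^2+o(1)$ as $N\to\infty$.

Both $\bar m(y)$ and $\bar m'_y$ are determined by $\Pi\cap B(y,2R)$. Thus $\Var\nu(Q)\leq v\int_Q\rho^2$. For $\nu'$, by the Mecke formula,
the pairs of points at distance at least $4R$ contribute at most $\E[\nu'(Q)]^2$ to $\E[\nu'(Q)^2]$. Bounding the other products by
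half sums of squares, we find
$$
\Var\nu'(Q)\leq\int_Q\E\big[(\bar m'_x)^2\big(1+\#(\Pi\cap B(x,4R))\big)\big]\dd x
\leq\int_Q(\rho^2+v\rho^2+\sqrt v\rho)\leq\int_Q(1+\sqrt v\rho)^2.
$$
By the Cauchy-Schwarz inequality, for any finite Borel partition $\cQ$ of $\Omega$,
\begin{equation}\label{part}
\sum_{Q\in\cQ}\E|\nu(Q)-\nu'(Q)|\leq2\sqrt{N\,\#\cQ}\;\big(1+\sqrt v\,\cD+o(1)\big),
\end{equation}
where $o(1)$ does not depend on $\cQ$.

\vip

{\it Step 3.} For $j\geq0$, we choose a maximal subset of $\Omega$ whose points are at mutual distances at least $8R2^j$, and we stop at the first
$j=j_N$ for which $8R2^j$ exceeds the diameter of $\Omega$. We attach each point of $\Omega$ to a nearest point of level $0$, and each point
of level $j$ to a nearest point of level $j+1$. This produces nested partitions $\cQ_0,\dots,\cQ_{j_N}=\{\Omega\}$. The cells of $\cQ_j$ have
diameter at most $32R2^j$, and
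$$
\#\cQ_j\leq v^{-1}2^{-jd}\,\vol\big(\Omega+B(0,4R2^j)\big).
$$
This last volume is $O(N)$ uniformly in $j<j_N$, and is $(1+o(1))N$ for each fixed $j$ because $\Omega_1$ is compact.
Given two measures $\nu_1,\nu_2$ on $\Omega$ with the same mass, we couple as much mass as possible inside the cells of $\cQ_0$,
then inside those of $\cQ_1$, and so on. As in \cite{dss,fg,wb,f}, this yields
\begin{equation}\label{dya}
\cT_p(\nu_1,\nu_2)\leq(32R)^p\nu_1(\Omega)+\frac12\sum_{j<j_N}(64R2^j)^p\sum_{Q\in\cQ_j}|\nu_1(Q)-\nu_2(Q)|.
\end{equation}

We write $\Pi\cap\Omega=\{Y_1,\dots,Y_P\}$, with $(Y_i)_{i\geq 1}$ i.i.d. uniform on $\Omega$ and $P$ an independent Poisson variable with
mean $N$. If we replace this set by $\{Y_1,\dots,Y_N\}$ and cancel what was sent to the deleted points, the uncoupled measures get the same mass,
and they change by at most $|P-N|$ in total variation. The effect on the expectation of the right-hand side of \eqref{dya} is
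$O(N^{a+1/2})=o(N)$. By \eqref{part}, \eqref{dya} and dominated convergence,
$$
\limsup_{N\to\infty}\frac1N\E\Big[\cT_p\Big(\sum_{i=1}^N\delta_{Y_i},\vol|_\Omega\Big)\Big]
\leq\cC(A)+(32R)^p\cD+(64R)^p\frac{\cD+v^{-1/2}}{1-2^{p-d/2}}\leq\beta.
$$
By scaling, if $\mu$ is uniform on a compact set $\Omega'$ with positive volume, then
$\limsup_NN^a\E[\cT_p(\mu_N,\mu)]\leq\beta\,[\vol(\Omega')]^a$.

\vip

{\it Step 4.} We finally use the usual splitting argument, see \cite{dss,bb}. Let $\mu\in\cA_p$ have density $f$.
By inner regularity, we can find disjoint compact sets $\Omega^1,\dots,\Omega^n$ with positive volumes and $f_1,\dots,f_n>0$ such that
$f\geq\sum_i f_i\ind_{\Omega^i}$ and such that the remaining mass $t_0>0$ is as small as we wish.
Thus $\mu=\sum_{i=0}^nt_i\mu^i$, where, for $i\geq1$, $\mu^i$ is uniform on $\Omega^i$ and $t_i=f_i\vol(\Omega^i)$.
We draw each $X_k$ by first selecting a component, call $N_i$ the number of draws from $\mu^i$, and put $\tilde\mu=\sum_i(N_i/N)\mu^i$.
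Then $\E[\cT_p(\tilde\mu,\mu)]=O(N^{-1/2})=o(N^{-a})$ and, by convexity,
$\cT_p(\mu_N,\tilde\mu)\leq\sum_i(N_i/N)\cT_p(\mu^i_{N_i},\mu^i)$. We use Step 3 for $i\geq 1$, \eqref{FG} and
$\cM_q(\mu^0)\leq\cM_q(\mu)/t_0$ for $i=0$, and the triangle inequality for $\cT_p^{1/p}$. This gives
$$
\limsup_{N\to\infty}N^a\E[\cT_p(\mu_N,\mu)]\leq\beta\sum_{i=1}^nf_i^{1-a}\vol(\Omega^i)+C_{d,p,q}[\cM_q(\mu)]^{p/q}\,t_0^{1-a-p/q}.
$$
The sum is at most $\int f^{1-a}$, and $1-a-p/q>0$. It remains to let $t_0\to0$.
\end{proof}

\section{Precise study of the Voronoi cell}\label{vor}

In Sections \ref{vor} to \ref{clow}, the letters $c,C$ denote positive universal constants that may change from line to line, and
the constants implied by $O(\cdot)$ are universal. We put
$$
g=\ind_K*\ind_K,\qquad K_t=t^{1/d}K,\qquad g_t=\ind_{K_t}*\ind_{K_t}=t\,g(t^{-1/d}\,\cdot),\qquad\kappa=41/20.
$$
Thus $0\leq g\leq1$, $\int g=1$, $\int g^2=\ind_K^{*4}(0)=\cE$ and $\|g_t\|_r=t^{1+1/r}\|g\|_r$.

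\begin{lem}\label{geo}
We have

(i) $2^{-d}\leq\cE\leq\lambda^d$;

(ii) $\|\ind_K^{*4}\|_\infty=\cE$ and $\|\ind_K^{*6}\|_\infty\leq e^{-d/100}\cE$;

(iii) $\int g^k\leq(e/k)^{d/2}$ for all real $k>1$;

(iv) $\int g^\kappa\leq Ce^{-cd}\cE^{\kappa/2}$.
\end{lem}

\begin{proof}
The sharp Young inequality \cite{be} states that if $\sum_{i=1}^n(1-1/r_i)=1-1/r$, then
$$
\|f_1*\dots*f_n\|_r\leq(b_{r_1}\cdots b_{r_n}/b_r)^d\prod_{i=1}^n\|f_i\|_{r_i},\qquad\hbox{where}\quad b_r^2=r^{1/r}/(r')^{1/r'}.
$$
Here $r'$ is the conjugate exponent, $b_1=b_\infty=1$, and $b_r\leq1$ for $r\in[1,2]$. With $f_i=\ind_K$, $r_i=n/(n-1)$ and $r=\infty$, we get
$\|\ind_K^{*n}\|_\infty\leq[n^{-1}(n/(n-1))^{n-1}]^{d/2}$. For $n=4$, this is $\cE\leq(16/27)^{d/2}=\lambda^d$. Moreover
$1=(\int g)^2\leq\vol(2K)\,\cE$, whence (i).

For $n=12$, we get $\ind_K^{*12}(0)\leq(e/12)^{d/2}\leq(e/3)^{d/2}\cE$. The Fourier transform $\hat g$ is nonnegative, so that
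$\|\ind_K^{*2j}\|_\infty=\ind_K^{*2j}(0)=\int\hat g^j$. By H\"older's inequality,
$\int\hat g^3\leq(\int\hat g^2)^{3/4}(\int\hat g^6)^{1/4}\leq(e/3)^{d/8}\cE$, whence (ii).

With $n=2$, $r=k$ and $r_1=r_2=2k/(k+1)$, we get $\int g^k\leq b_k^{-kd}\leq(e/k)^{d/2}$, which is (iii).

Borell \cite{bo} proved that if $H$ is positive and concave on a bounded open convex subset of $\rd$, then
$r\mapsto(r+1)\cdots(r+d)\int H^r$ is log-concave on $(0,\infty)$. By the Brunn-Minkowski inequality, $g^{1/d}$ is concave on $2K$.
Hence $P(r)=\prod_{i=1}^d(r+i/d)\int g^r$ is log-concave, and $P(\kappa)\leq P(2)(P(2)/P(1))^{\kappa-2}$.
Comparing sums with integrals,
$$
\prod_{i=1}^d\frac{2+i/d}{1+i/d}\leq\Big(\frac{27}{16}\Big)^d\qquad\hbox{and}\qquad
\sum_{i=1}^d\log\frac{\kappa+i/d}{2+i/d}\geq\sum_{i=1}^d\frac{\kappa-2}{\kappa+i/d}\geq(\kappa-2)\Big(d\log\frac{\kappa+1}\kappa-1\Big).
$$
Therefore
$$
\int g^\kappa\leq C\,\cE^{\kappa/2}\Big[\frac{27}{16}\,\frac\kappa{\kappa+1}\,\cE^{1/(2d)}\Big]^{(\kappa-2)d}.
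$$
By (i), the bracket is at most $(27/16)^{3/4}\times41/61<0.996$.
\end{proof}

We next show that $V_0$ is almost a linear functional of $\Pi$. We put
$$
\phi=\frac12\int_0^\infty e^{-t}g_t\,\dd t\qquad\hbox{and}\qquad\zeta=\sum_{z\in\Pi}\phi(z)-1.
$$
Since $\int\phi=1$, the variable $\zeta$ is centered, and its variance is $\|\phi\|_2^2$.

\begin{lem}\label{lin}
We have $\E[V_0]=1$, $\frac3{16}\cE\leq\|\phi\|_2^2\leq\frac{9\pi}{64}\cE$, $\|\phi\|_\kappa\leq Ce^{-cd}\sqrt\cE$ and
$$
\E[(V_0-1+\zeta)^2]=\sigma^2-\|\phi\|_2^2\leq9\int g^3\leq Ce^{-cd}\cE.
$$
\end{lem}

\begin{proof}
By Minkowski's inequality, $\|\phi\|_r\leq\frac12\Gamma(2+1/r)\|g\|_r$. With Lemma \ref{geo}-(iv), this gives the two upper bounds on $\phi$.
Since $g_t$ is nondecreasing in $t$, we have $\|\phi\|_2^2\geq\frac14\cE\iint e^{-t-t'}(t\land t')^3\dd t\dd t'=\frac3{16}\cE$.

With $B_y=B(y,|y|)$, we have $V_0=\int\ind_{\{\Pi\cap B_y=\emptyset\}}\dd y$ a.s. Hence $\E[V_0]=1$ and
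$$
\sigma^2=\iint e^{-|y|^d-|y'|^d}\big(e^{\vol(B_y\cap B_{y'})}-1\big)\dd y\dd y'=\sum_{k\geq1}\frac{\|\phi_k\|_2^2}{k!},
$$
where $\phi_k(z_1,\dots,z_k)=\int e^{-|y|^d}\prod_{i=1}^k\ind_{\{|y-z_i|<|y|\}}\dd y$.
The change of variables $y\mapsto z-y$ shows that, for a.e. $z$, $\phi_1(z)=\frac12\int e^{-(|y|\lor|y-z|)^d}\dd y=\phi(z)$. Also,
$\E[V_0\zeta]=-\int e^{-|y|^d}(\int_{B_y}\phi)\dd y=-\|\phi\|_2^2$, which proves the equality of the statement. Finally,
$$
\phi_k(z_1,\dots,z_k)\leq\int_0^\infty e^{-t}\,\vol\big(K_t\cap(K_t+z_1)\cap\dots\cap(K_t+z_k)\big)\dd t,
$$
and the integral over $(z_1,\dots,z_k)$ of the square of this volume is $\int g_t^{k+1}=t^{k+2}\int g^{k+1}$. Thus
$\|\phi_k\|_2^2\leq\Gamma(2+k/2)^2\int g^3$ for $k\geq2$. We conclude using that $\sum_{k\geq2}\Gamma(2+k/2)^2/k!\leq9$ and $g^3\leq g^\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sig}]
Point (i) follows from Lemmas \ref{geo} and \ref{lin}, because $\int g^3\leq\cE$. These lemmas also show that
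$\|\phi\|_2\leq\sigma\leq(1+Ce^{-cd})\|\phi\|_2$. By the rearrangement inequality of Brascamp-Lieb-Luttinger \cite{bll}, the quantity
$\int g_tg_{t'}=\ind_{K_t}^{*2}*\ind_{K_{t'}}^{*2}(0)$ does not decrease when $K$ is replaced by the centered Euclidean ball with the same volume.
The same is then true of $\|\phi\|_2$, whence (ii).

For (iii), we check in both cases that $\liminf_d\cE^{-1}\int g_tg_{t'}\geq(tt')^{3/2}$ for all $t,t'>0$.
By Fatou's lemma and Lemma \ref{lin}, this implies that $\sigma^2\sim\frac{9\pi}{64}\cE$.
For the maximum norm, with $l=t^{1/d}\leq l'=(t')^{1/d}$, a direct computation gives $\int g_tg_{t'}=(l^2l'-l^3/3)^d$. This equals $(2/3)^d$
if $t=t'=1$ and is equivalent to $(tt')^{3/2}(2/3)^d$ in general.

For the Euclidean norm, $g(x)$ is the volume of two spherical caps. With $u=|x|/2$, we have $g(x)\leq(1-u^2)^{d/2}$ and, locally uniformly in $u\in(0,1)$,
$$
g(x)=\frac{\int_u^1(1-v^2)^{(d-1)/2}\dd v}{\int_0^1(1-v^2)^{(d-1)/2}\dd v}\sim\sqrt{\frac2{\pi d}}\,\frac{(1-u^2)^{(d+1)/2}}u.
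$$
The function $\log[2u(1-u^2)]$ attains its maximum $\log\lambda$ at $u=1/\sqrt3$, where its second derivative equals $-9$. By Laplace's method,
$$
\cE=\int_0^1g^2\,d\,2^du^{d-1}\dd u\sim\frac2\pi\times2\sqrt3\times\sqrt{\frac{2\pi}{9d}}\;\lambda^d=\frac{4\sqrt6}{3\sqrt{\pi d}}\,\lambda^d,
$$
and the probability density $g^2/\cE$ concentrates at $u=1/\sqrt3$. Since $g_t/g\to t^{1+u^2/(1-u^2)}$ locally uniformly in $u\in(0,1)$, and since
this exponent equals $3/2$ at $u=1/\sqrt 3$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expl}]
The lower bound is Proposition \ref{low} with $\chi=0$. For the upper bound, let $V^r_0$ be the volume of the part of the cell of $0$ lying in $B(0,r)$.
By Minkowski's inequality,
\begin{equation}\label{trunc}
\|V_0-V_0^r\|_2\leq\int_{\{|y|\geq r\}}e^{-|y|^d/2}\dd y=2e^{-r^d/2},\qquad\hbox{while}\qquad\E[V_0^r]=1-e^{-r^d}.
\end{equation}
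Let $A_x$ be the indicator function of the intersection of the cell of $x$ with $B(x,2)$. This is an allocation with range $4$,
with $\cC(A)\leq\Gamma(1+a)$ and $\cD(A)\leq\sigma+3e^{-2^{d-1}}$. Since
$3e^{-2^{d-1}}+4^{-d}\leq(\frac3{16}2^{-d})^{1/2}\leq\sigma$ for $d\geq3$, Proposition \ref{up} gives the result.
\end{proof}

In view of Theorem \ref{expl} and Proposition \ref{sig}-(i), it suffices to prove Theorems \ref{mr} and \ref{plan} for $d$ larger than some
constant depending only on $\alpha$. {\it From now on, $d$ is assumed to be large enough.} Since $a\geq1/d$, it also suffices to obtain
an error $O(e^{-cd}\sigma^2)$ in Theorem \ref{mr}.

\section{Response of the cells to small prices}\label{resp}

\begin{set}\label{s2}
(a) We put $T=d^2$, $\varrho=T^{1/d}\in[1,2]$ and $h=\Gamma(2-a)/a\in[1,d]$. For some $\delta\in(0,1/100]$, to be chosen below,
we put $s=e^{\delta d}\sigma$.
\vip
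(b) The function $\psi=\frac12\int_0^Te^{-t}g_t\dd t\leq g_T$ is continuous and vanishes outside $B(0,2\varrho)$. For $x\in\Pi$, we call $\xi_x$ the
projection on $[-s,s]$ of $\sum_{z\in\Pi\setminus\{x\}}\psi(z-x)-\int\psi$.
\vip
(c) For $y\in\rd$, let $Z_1(y),Z_2(y),\dots$ be the points of the configuration, ordered by their distance to $y$. We put
$$
G(y)=|y-Z_2(y)|^p-|y-Z_1(y)|^p\qquad\hbox{and}\qquad D(y)=\xi_{Z_2(y)}-\xi_{Z_1(y)}.
$$

(d) For $\tau\in[0,2/h]$, we put $S_\tau=\{y:|y-Z_2(y)|<\varrho,\;G(y)<\tau D(y)\}$, from which we exclude the null set of those $y$ that are
equidistant from two points of $\Pi\cap B(y,\varrho)$, and
$$
\Delta_x(\tau)=\vol\{y\in S_\tau:Z_2(y)=x\}-\vol\{y\in S_\tau:Z_1(y)=x\}.
$$
\end{set}

If each point $x$ offers a discount $\tau\xi_x$, the locations in $S_\tau$ prefer their second nearest point to the nearest one, and
$\Delta_x(\tau)$ is the net volume gained by $x$ when they switch. Note that $s\leq Ce^{-d/10}$, $s^2\leq Ce^{-d/10}\sigma$ and
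$s^3\leq Ce^{-d/10}\sigma^2$ by Proposition \ref{sig}-(i). We will often use that
\begin{equation}\label{mvt}
|u-v|\leq(T/a)|u^a-v^a|\leq d^3|u^a-v^a|\qquad\hbox{for all } u,v\in[0,T].
\end{equation}

\begin{prop}\label{key}
There is a universal choice of $\delta$ such that, for all $\tau\in[0,2/h]$,
\vip
(i) $\|\xi_0-(1-V_0)\|_2=O(e^{-cd}\sigma)$;
\vip
(ii) $\|\Delta_0(\tau)-h\tau\xi_0\|_2=O(e^{-cd}\sigma)$;
\vip
(iii) $\PP(0\in S_\tau)=h\tau\sigma/\sqrt\pi+O(e^{-cd}\sigma)$;
\vip
(iv) $\E[(\tau D(0)-G(0))\ind_{\{0\in S_\tau\}}]$ and $\E[G(0)\ind_{\{0\in S_\tau\}}]$ are both equal to $h\tau^2\sigma^2/2+O(e^{-cd}\sigma^2)$.
\end{prop}

\begin{proof}
In Steps 1 to 4, the constants do not depend on $\delta$. We put $\eta=e^{-d/1000}$ and denote by $\xi^0,\xi^1,\xi^2$ three
independent copies of $\xi_0$.

\vip

{\it Step 1: a formula for $\Delta_0$.} To a pair $(y,z)\in\rd\times\rd$, we associate
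$$
u=|y|^d,\qquad v=|y-z|^d,\qquad t=u\lor v,\qquad r=u^a-v^a,\qquad B=B(y,t^{1/d}).
$$
Let $\cO=\{(y,z):t<T,\;|r|\leq4s\}$ and $F(r,w)=\ind_{\{0<r<w\}}-\ind_{\{w<r<0\}}$. Since $\tau\leq2$, a.s.,
\begin{equation}\label{Delta}
\Delta_0(\tau)=\sum_{z\in\Pi}\int\ind_\cO(y,z)\ind_{\{(\Pi\setminus\{z\})\cap B=\emptyset\}}F(r,\tau(\xi_0-\xi_z))\dd y.
\end{equation}
Under $\dd y\dd z$, the pair $(u,v)$ is distributed according to the Lebesgue measure on $\rr_+^2$ and, given $(u,v)$, the directions of $y$
and $y-z$ are independent and distributed as $U_1/|U_1|$. By \eqref{mvt}, for any interval $J$,
\begin{equation}\label{thin}
\vol\{t<T,\,r\in J\}\leq d^5|J|,\qquad\vol(\cO)\leq8d^5s,\qquad\vol(\cO\cap\{u\land v<\eta\})\leq16d^3\eta s.
\end{equation}
For $|w|\leq4s$, we put $\Lambda(w)=\int_\cO e^{-t}F(r,w)\dd y\dd z$. This function is odd and, by Taylor's formula (recall that $1/a>2$), for $w\geq 0$,
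\begin{equation}\label{Lam}
\Lambda(w)=\int_0^Te^{-u}\big[u-(u^a-w)_+^{1/a}\big]\dd u=\frac wa\int_0^Te^{-u}u^{1-a}\dd u+O(d^4w^2)=hw+O(\eta s).
\end{equation}

{\it Step 2: decoupling.} We fix $(y,z)$ and $(y',z')$ in $\cO$, use primes for the objects associated with the second pair, and put
$(x_0,x_1,x_2)=(0,z,z')$ and $H_j=\ind_{K_T}^{*j}$. Let $\hat\xi^0,\hat\xi^1,\hat\xi^2$ be the values of $\xi_{x_0},\xi_{x_1},\xi_{x_2}$ in the
configuration $(\Pi\setminus(B\cup B'))\cup\{x_0,x_1,x_2\}$. We claim that they can be coupled with $(\xi^0,\xi^1,\xi^2)$ in such a way that
\begin{equation}\label{coup}
\E|\hat\xi^i-\xi^i|\leq H_3(x_i-y)+H_3(x_i-y')+\sum_{j\neq i}\Big(H_2(x_i-x_j)+\sqrt{2H_4(x_i-x_j)}\Big).
\end{equation}
Put $\psi_i=\psi(\cdot-x_i)$ and $\zeta_i=\sum_{x\in\Pi}\psi_i(x)-\int\psi$. Since $\psi\leq H_2$, removing the points of $B\cup B'$ and adding the
points $x_j$, $j\neq i$, changes $\zeta_i$ in $L^1$ by at most the terms of \eqref{coup} involving $H_3$ and $H_2$. Next, split $\rd$ into three sets
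$E_0,E_1,E_2$ such that $\psi_i=\max_j\psi_j$ on $E_i$. Let $\Pi^i$ coincide with $\Pi$ on $E_i$, and with a new independent Poisson process outside $E_i$.
The processes $\Pi^0,\Pi^1,\Pi^2$ are independent, and $\zeta^i=\sum_{x\in\Pi^i}\psi_i(x)-\int\psi$ satisfies
$$
\E[(\zeta^i-\zeta_i)^2]=2\int_{E_i^c}\psi_i^2\leq2\sum_{j\neq i}\int\psi_i\psi_j\leq2\sum_{j\neq i}H_4(x_i-x_j).
$$
We obtain \eqref{coup} by taking for $\xi^i$ the projection of $\zeta^i$ on $[-s,s]$.

\vip

{\it Step 3: averaging over the directions.} We fix $u,v,u',v'\in[\eta,T)$ and denote by $\langle\cdot\rangle$ the average over the four
independent directions of $y$, $y-z$, $y'$, $y'-z'$. Let $Y$ be a signed sum of at least $i$ distinct vectors among these four. We claim that,
for $i\leq3$ and $j\leq 4$,
\begin{equation}\label{dir}
\langle H_j(Y)\rangle\leq d^C\eta^{-i}\|\ind_K^{*(i+j)}\|_\infty.
\end{equation}
Indeed, multiply $i$ of the vectors by independent copies of $U^{1/d}$, with $U$ uniform on $[1/2,1]$. Each of them moves by at most $\varrho/d$
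and acquires a density bounded by $(2/\eta)\ind_{K_T}$. If $Y'$ is the new sum and $T'=e^3T$, then $H_j(Y)\leq\ind_{K_{T'}}^{*j}(Y')$.
The expectation of the latter is at most $(2/\eta)^i\|\ind_{K_{T'}}^{*(i+j)}\|_\infty$, which proves \eqref{dir}.

Each of $x_i-y$, $x_i-y'$ involves at least one vector, each of $x_i-x_j$, $y-y'$ at least two, and each of $z'-y$, $z-y'$ three.
By \eqref{coup}, \eqref{dir} and Lemma \ref{geo}-(ii),
\begin{gather}
\langle\E|\hat\xi^i-\xi^i|\rangle\leq d^C\big(\eta^{-2}\cE+\sqrt{\eta^{-2}\eta^{10}\cE}\big)\leq d^C\eta^2\sigma,\label{e1}\\
\langle H_1(z'-y)+H_1(z-y')+H_2(y-y')\rangle\leq d^C\eta^{-3}\cE\leq d^C\eta.\label{e2}
\end{gather}

{\it Step 4: moments.} We square \eqref{Delta} and use the Mecke formula. The diagonal terms contribute at most $\int n^2$,
where $n(z)=\vol\{y:(y,z)\in\cO\}\leq g_T(z)$. By H\"older's inequality, \eqref{thin} and Lemma \ref{geo}-(iv),
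$$
\int n^2\leq\Big(\int n\Big)^{\frac{\kappa-2}{\kappa-1}}\Big(\int g_T^\kappa\Big)^{\frac1{\kappa-1}}\leq Ce^{-cd}s^2.
$$
The other terms contribute
$$
\int_{\cO^2}\ind_{\{z'\notin B,\,z\notin B'\}}e^{-\vol(B\cup B')}\,
\E\big[F(r,\tau(\hat\xi^0-\hat\xi^1))F(r',\tau(\hat\xi^0-\hat\xi^2))\big]\dd y\dd z\dd y'\dd z'.
$$
We claim that replacing the factor in front of the expectation by $e^{-t-t'}$, and each $\hat\xi^i$ by $\xi^i$, creates an error at most $d^C\eta s^2$.
By \eqref{thin}, we may discard the region where one of $u,v,u',v'$ is smaller than $\eta$. Outside this region, the first replacement is
controlled by \eqref{e2}, since $\vol(B\cap B')\leq H_2(y-y')$. For the second one, \eqref{e1} shows that the event
$\max_i|\hat\xi^i-\xi^i|>\eta\sigma$ has an averaged probability at most $d^C\eta$. Off this event, the product changes only if
$|r-\tau(\xi^0-\xi^1)|\leq4\eta\sigma$ or $|r'-\tau(\xi^0-\xi^2)|\leq4\eta\sigma$. The law of $(\xi^0,\xi^1,\xi^2)$ does not depend on $(y,z,y',z')$, so
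that by \eqref{thin}, the probability of this has an integral over $\cO^2$ at most $d^C\eta\sigma s$. This proves the claim.

After these replacements, the integral equals $\E[\Lambda(\tau(\xi^0-\xi^1))\Lambda(\tau(\xi^0-\xi^2))]$. By \eqref{Lam}, and since $h\tau\leq 2$,
there is a universal $c_1>0$ such that
\begin{equation}\label{m1}
\E[\Delta_0(\tau)^2]=h^2\tau^2\Var\xi_0+O(e^{-c_1d}s^2).
\end{equation}
The same replacements, now with a single pair $(y,z)$, give
\begin{align}
\E[\xi_0\Delta_0(\tau)]&=\E[\xi^0\Lambda(\tau(\xi^0-\xi^1))]+O(d^C\eta s^2)=h\tau\Var\xi_0+O(e^{-c_1d}s^2),\label{m2}\\
\PP(0\in S_\tau)&=\E[\Lambda(\tau(\xi^0-\xi^1)_+)]+O(d^C\eta s)=h\tau\E[(\xi^0-\xi^1)_+]+O(e^{-c_1d}s).\label{m3}
\end{align}
For \eqref{m3}, we used that by \eqref{mtp}, $\PP(0\in S_\tau)$ is the expectation of \eqref{Delta} with $F$ replaced by $F_+$.

\vip

{\it Step 5: conclusion.} We choose $\delta=\min\{c_1/4,1/100\}$. The errors in \eqref{m1} and \eqref{m2} are then $O(e^{-cd}\sigma^2)$, and the
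one in \eqref{m3} is $O(e^{-cd}\sigma)$.

By Rosenthal's inequality and Lemma \ref{lin}, $\E|\zeta|^\kappa\leq C(\|\phi\|_2^\kappa+\|\phi\|_\kappa^\kappa)\leq C\sigma^\kappa$. Hence
$$
\|\xi_0-\zeta\|_2\leq\|\phi-\psi\|_2+\big(s^{2-\kappa}\E|\zeta|^\kappa\big)^{1/2}=O(e^{-cd}\sigma),
$$
and (i) follows from Lemma \ref{lin}. In particular, $\E[\xi_0]=O(e^{-cd}\sigma)$ and $\E[\xi_0^2]=\sigma^2+O(e^{-cd}\sigma^2)$.
Expanding the square and using \eqref{m1}-\eqref{m2}, we get (ii).

Let $\zeta'$ be an independent copy of $\zeta$. The characteristic function of $\zeta-\zeta'$ is $\Phi(t)=\exp(-2\int(1-\cos(t\phi)))$.
Since $0\leq x^2-2(1-\cos x)\leq|x|^\kappa$, we have $|\Phi(t)-\exp(-t^2\|\phi\|_2^2)|\leq1\land(|t|\|\phi\|_\kappa)^\kappa$. Therefore
$$
\E|\zeta-\zeta'|=\frac2\pi\int_0^\infty\frac{1-\Phi(t)}{t^2}\dd t=\frac{2\|\phi\|_2}{\sqrt\pi}+O(\|\phi\|_\kappa)=\frac{2\sigma}{\sqrt\pi}+O(e^{-cd}\sigma).
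$$
As $\E[(\xi^0-\xi^1)_+]=\frac12\E|\zeta-\zeta'|+O(e^{-cd}\sigma)$, point (iii) follows from \eqref{m3}.

Finally, by \eqref{mtp} and \eqref{m2}, $\E[D(0)\ind_{\{0\in S_\tau\}}]=\E[\xi_0\Delta_0(\tau)]=h\tau\sigma^2+O(e^{-cd}\sigma^2)$. Since
$$
(\tau D(0)-G(0))\ind_{\{0\in S_\tau\}}=\int_0^\tau D(0)\ind_{\{0\in S_{\tau'}\}}\dd\tau',
$$
we obtain the first half of (iv), and the second half follows by subtraction.
\end{proof}

\section{Conclusion for the lower bound}\label{clow}

We apply Proposition \ref{low} with $w_x=\tau\xi_x$ and $\tau=1/h$. We write $Z_i$, $G$, $D$ for $Z_i(0)$, $G(0)$, $D(0)$ and introduce the event
$$
E=\{|Z_2|\geq\varrho\}\cup\{|Z_3|^p-|Z_1|^p\leq5s\}.
$$
By \eqref{mvt}, on $E$, either $|Z_3|^d\geq T$ or $|Z_3|^d-|Z_1|^d\leq5d^3s$. Hence
\begin{equation}\label{PE}
\PP(E)\leq d^Cs^2.
\end{equation}
Outside $E$, the minimum of $|x|^p-w_x$ over $\Pi$ is attained at $Z_1$ or at $Z_2$. Since $|w_x|\leq s$, we always have
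$$
\min_{x\in\Pi}(|x|^p-w_x)\geq|Z_1|^p-\tau\xi_{Z_1}-(\tau D-G)\ind_{\{0\in S_\tau\}}-2s\ind_E.
$$
Moreover, $\E[\xi_{Z_1}]=\E[\xi_0V_0]$ by \eqref{mtp}. Using Proposition \ref{key}-(i)-(iv), we conclude that
\begin{align}
\beta^-_{d,p}\geq\E\Big[\min_{x\in\Pi}(|x|^p-w_x)\Big]+\E[w_0]
&\geq\Gamma(1+a)+\tau\E[\xi_0(1-V_0)]-\frac{h\tau^2\sigma^2}2-Ce^{-cd}\sigma^2\notag\\
&\geq\Gamma(1+a)+\frac{\sigma^2}{2h}-Ce^{-cd}\sigma^2.\label{LB}
\end{align}
Since $1/(2h)=a/(2\Gamma(2-a))$, this is the lower bound of Theorem \ref{mr}.

\section{Conclusion for the upper bound}\label{cup}

From now on, the constants may depend on $\alpha$. We write $[t]$ for the projection of $t\in\rr$ on $[0,1]$. The next lemma shows that shifting
the nearest neighbour rule along a segment has a quadratic cost. The bound involves only the number of points. This matters because, for a general
norm, a segment may enter the same cell many times.

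\begin{lem}\label{seg}
Let $\varphi_1,\dots,\varphi_n$ be convex and $R$-Lipschitz on $[0,1]$, and extend them to $\rr$ by $\varphi_i(t)=\varphi_i([t])$. Put
$\varphi=\min_i\varphi_i$, and let $i(t)$ be a measurable choice of a minimizing index. Then for all $\theta\in\rr$,
$$
\int_\rr\big(\varphi_{i(t-\theta)}(t)-\varphi(t)\big)\dd t\leq8nR\theta^2.
$$
\end{lem}

\begin{proof}
Each $\varphi_i''$ is a signed measure with total mass $0$ and total variation at most $4R$, so that its positive part has mass at most $2R$.
Let $\Theta$ be a convex function with $\Theta''=\sum_i(\varphi_i'')_+$. Then $\varphi-\Theta=\min_i(\varphi_i-\Theta)$ is concave, that is,
$\varphi''\leq\Theta''$. As $\varphi''$ has total mass $0$, its total variation is at most $4nR$. Hence $\nu=|\varphi''|+\sum_i|\varphi_i''|$ has mass at
most $8nR$. For a.e. $t$, the nonnegative function $\varphi_{i(t-\theta)}-\varphi$ is differentiable and vanishes at $t-\theta$, so that its derivative
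vanishes there as well. Its value at $t$ is thus at most $|\theta|\nu(I_t)$, where $I_t$ is the interval with endpoints $t-\theta$ and $t$.
Finally, $\int\nu(I_t)\dd t=|\theta|\nu(\rr)$.
\end{proof}

\begin{proof}[Proof of the upper bound of Theorem \ref{mr}]
A proportion $1-\e$ of the mass will follow the prices. The rest will be used to correct the remaining imbalance.

\vip

{\it Step 1: the first allocation.} Let $\e\in(0,1/2]$ and $\tau=1/(h(1-\e))$. Let $C_x$ be the intersection of the Voronoi cell of $x$ with
$B(x,\varrho)$, and $V'_x\leq T$ its volume. Let $A^1_x$ be the indicator function of $(C_x\setminus S_\tau)\cup\{y\in S_\tau:Z_2(y)=x\}$.
This subset of $B(x,\varrho)$ has volume $V'_x+\Delta_x(\tau)$ and is determined by $\Pi\cap B(x,8)$. By Proposition \ref{key}-(iv),
\begin{equation}\label{C1}
\cC(A^1)\leq\Gamma(1+a)+\frac{\sigma^2}{2h(1-\e)^2}+Ce^{-cd}\sigma^2.
\end{equation}
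We put
$$
r_x=1-\e V'_x-(1-\e)(V'_x+\Delta_x(\tau))=1-V'_x-(1-\e)\Delta_x(\tau),
$$
so that $|r_x|\leq T$. Since $\E[\Delta_0(\tau)]=0$ by \eqref{mtp}, we have $\E[r_0]=e^{-T}$. By \eqref{trunc} and Proposition \ref{key}-(i)-(ii),
there is $c_2>0$, not depending on $\e$, such that
\begin{equation}\label{res}
\|r_0\|_2\leq Ce^{-c_2d}\sigma.
\end{equation}
As $\alpha<1/2$, we can fix $R\geq20$, depending only on $\alpha$, such that
\begin{equation}\label{R}
(128R)^\alpha(20/R)^{1/2}\leq1/4.
\end{equation}
We then put $b=2+\log R$, $k=e^{2b+5}$ and choose $\e=\exp(-d\min\{c_2,1/(3k)\})$.

\vip

{\it Step 2: bad points are rare.} We say that $x$ is good if $V'_x\geq1/2$ and $|r_x|\leq\e^2$, and bad otherwise. We show here that
\begin{equation}\label{bad}
\PP(0\hbox{ is bad in }\Pi\cup\{0\})\leq e^{-bd}.
\end{equation}
Both $V'_0$ and $V'_0+\Delta_0(\tau)$ lie between $L^-(\Pi)$ and $L^+(\Pi)$, where
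$$
L^\pm(\Pi)=\vol\{y\in K_T:|y|^p<|y-z|^p\pm4s\hbox{ for all }z\in\Pi\}.
$$
Hence $0$ is good as soon as $|L^\pm(\Pi)-1|\leq\e^2$ for both signs. We have
$\E[L^\pm(\Pi)]=\int_0^T\exp(-(u^a\mp4s)_+^{1/a})\dd u=1+O(d^5s)$. Since $(T^a+4s)^{1/a}<2T$, adding a point $z$ to any configuration changes
$L^\pm$ by at most $g_{2T}(z)$. By Lemma \ref{geo}-(iii), the set $\Sigma=\{g_{2T}>\e^3\}$ satisfies
$$
\PP(\Pi\cap\Sigma\neq\emptyset)\leq\vol(\Sigma)\leq\e^{-3k}(2T)^{k+1}(e/k)^{d/2}\leq(2T)^{k+1}e^{-(b+1)d}.
$$
We may thus replace $L^\pm(\Pi)$ by $L^\pm(\Pi\setminus\Sigma)$, whose mean is within $O(d^5s)+T\vol(\Sigma)\leq\e^2/2$ of $1$.
We now use an inequality of Wu \cite[Proposition 3.1]{wu}: if adding a point $z$ always changes a Poisson functional $L$ by at most
$l(z)$, with $l\leq l_\infty$ and $\int l^2\leq l_2$, then for $x>0$,
$$
\PP(|L-\E[L]|>x)\leq2\exp\Big(-\frac x{2l_\infty}\log\Big(1+\frac{xl_\infty}{l_2}\Big)\Big).
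$$
We can take $l_\infty=\e^3$ and $l_2=\e^6$, because $\int g_{2T}^2=(2T)^3\cE\leq\e^6$. With $x=\e^2/2$, the bound is at most $2e^{-1/(4\e)}$, and \eqref{bad} follows.

\vip

{\it Step 3: the second allocation.} We put $\theta(y)=3r_x/(\e V'_x)$ if $y\in C_x$ for some good $x$, and $\theta(y)=0$ otherwise.
Then $|\theta|\leq6\e\leq1/(Rd)$, the value $\theta(y)$ is determined by $\Pi\cap B(y,10)$ and, by \eqref{mtp} and \eqref{bad},
\begin{equation}\label{theta}
\E[\theta(0)^2]\leq18\e^{-2}\|r_0\|_2^2\qquad\hbox{and}\qquad|\E[\theta(0)]|\leq3\e^{-1}(e^{-T}+Te^{-bd})\leq R^{-d}.
\end{equation}
Let $U$ be uniform on $[-1,2]$ and $W$ uniform on $B(0,R)$, with $U,W,\Pi$ independent. For $z\in\rd$, we put
$$
Y(z)=z+[U]W\qquad\hbox{and}\qquad Y'(z)=z+[U-\theta(z)]W,
$$
so that $|Y(z)-Y'(z)|\leq1/d$. Given $\Pi$, the law of $[U-\theta(z)]$ is obtained from that of $[U]$ by moving a (signed) mass $\theta(z)/3$ from
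the atom at $1$ to the atom at $0$. Hence, if $z$ is distributed according to the Lebesgue measure, then so is $Y(z)$, while $Y'(z)$ has the density
$$
1+\theta/3-\bar\theta/3,\qquad\hbox{where}\quad\bar\theta(y)=R^{-d}\int_{B(y,R)}\theta.
$$
We send $Y(z)$ to $x$ whenever $Y'(z)\in C_x$. In other words,
$$
A^2_x(y)=\PP\big(Y'(y-[U]W)\in C_x\,\big|\,\Pi\big),\qquad\hbox{whence}\qquad\int A^2_x=\int_{C_x}(1+\theta/3-\bar\theta/3).
$$
The function $A^2_x$ vanishes outside $B(x,3)$ and is determined by $\Pi\cap B(x,R+13)$. Thus
$$
A=(1-\e)A^1+\e A^2
$$
is an allocation with range $2R$.

\vip

{\it Step 4: the cost.} Write $Y=Y(0)$ and $Y'=Y'(0)$. By stationarity,
$$
\cC(A^2)\leq\E\big[|Y-Z_1(Y')|^p\ind_{\{|Y'-Z_1(Y')|<\varrho\}}\big],
$$
while $\E|Y-Z_1(Y)|^p=\Gamma(1+a)$ because $Y$ is independent of $\Pi$. If $|Y'-Z_1(Y')|<\varrho$, then
$|Y-Z_1(Y)|\leq|Y-Z_1(Y')|\leq\varrho+1/d$. Since $(\varrho+1/d)^{p-1}\leq eT$, we then have
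$$
|Y-Z_1(Y')|^p-|Y-Z_1(Y)|^p\leq epT\big(|Y-Z_1(Y')|-|Y-Z_1(Y)|\big),
$$
and both $Z_1(Y)$ and $Z_1(Y')$ are among the points $x_1,\dots,x_n$ of $\Pi$ lying within distance $\varrho+1/d$ of the segment from $0$ to $W$.
We integrate in $U$ and apply Lemma \ref{seg} to $\varphi_i(t)=|tW-x_i|$. This gives
$$
\cC(A^2)\leq\Gamma(1+a)+d^C\E[n\,\theta(0)^2].
$$
Given $W$, the number $n$ is Poisson with mean at most $(Rd+1)(\varrho+2/d)^d\leq d^4$. Hence
$\E[n\,\theta(0)^2]\leq d^5\E[\theta(0)^2]+\E[n\ind_{\{n>d^5\}}]\leq d^5\E[\theta(0)^2]+e^{-T}$.
By \eqref{res} and \eqref{theta}, and since $\e\geq e^{-c_2d}$, we have $\e\,\E[\theta(0)^2]\leq Ce^{-c_2d}\sigma^2$.
Recalling \eqref{C1}, we obtain
\begin{equation}\label{CA}
\cC(A)\leq\Gamma(1+a)+\frac{\sigma^2}{2h}+Ce^{-cd}\sigma^2.
\end{equation}

{\it Step 5: the defect.} We always have $M_x\leq2T$ and, if $x$ is good,
$$
M_x=(1-\e)(V'_x+\Delta_x(\tau))+\e V'_x+r_x-\frac\e3\int_{C_x}\bar\theta=1-\frac\e3\int_{C_x}\bar\theta.
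$$
By \eqref{bad}, the Cauchy-Schwarz inequality and \eqref{mtp}, $\E[(M_0-1)^2]\leq4T^2e^{-bd}+T\,\E[\bar\theta(0)^2]$.
The variables $\theta(y)$ and $\theta(y')$ are bounded by $1$ and are independent when $|y-y'|\geq20$. Hence $\Var\bar\theta(0)\leq(20/R)^d$, while
$|\E[\bar\theta(0)]|\leq R^{-d}$ by \eqref{theta}. Next, $1+\theta(0)/3-\bar\theta(0)/3$ has mean $1$ and is bounded by $2$, and
$\PP(0\notin\bigcup_xC_x)=e^{-T}$. Thus $1-\E[M_0]\leq2e^{-T}$ by \eqref{mtp}. Altogether,
$$
\cD(A)\leq d^C(20/R)^{d/2}.
$$
By Proposition \ref{up} and \eqref{R},
$$
\beta^+_{d,p}\leq\cC(A)+d^C(128R)^{\alpha d}(20/R)^{d/2}\leq\cC(A)+d^C4^{-d}.
$$
Since $\sigma^2\geq\frac3{16}2^{-d}$, the last term is $O(e^{-cd}\sigma^2)$, and \eqref{CA} ends the proof.
\end{proof}

\section{The optimal couplings}\label{cplan}

\begin{proof}[Proof of Theorem \ref{plan}]
By scaling, we may assume that the convex body has volume $1$. We put $\tau=1/h$ and use the prices $w^N_k$ built in the proof of
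Proposition \ref{low} from $w_x=\tau\xi_x$, with $\eta=1/2$. We call {\it slack} of the pair $(y,X_k)$ the nonnegative number
$$
N^a\Big[|y-X_k|^p-w^N_k-\min_{j\leq N}(|y-X_j|^p-w^N_j)\Big].
$$
Its integral against $\gamma_N$ is $N^a$ times the difference between the two sides of \eqref{dual}. By Theorem \ref{mr}, the proof of
Proposition \ref{low} and \eqref{LB}, there is $c_3>0$ such that the expectation of this integral has an upper limit at most $Ce^{-c_3d}\sigma^2$.
We put $\e=e^{-c_3d/4}$. By Markov's inequality,
\begin{equation}\label{mark}
\limsup_{N\to\infty}\E[\gamma_N(\hbox{slack}\geq\e^2\sigma/2)]\leq C\e^2\sigma.
\end{equation}

For $y$ in the interior of the body, the configuration $\{N^{1/d}(X_k-y)\}_{k\leq N}$ converges to $\Pi$ in total variation on each bounded set.
With the notation of Section \ref{clow}, we consider for this configuration the events $E'=E\cup\{G\leq\e\sigma\}$ and
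$E^\pm=\{0\in S_{(1\pm\e)\tau}\}$, which depend only on the points in a bounded set. For $\Pi$, we deduce from \eqref{mvt}, \eqref{PE} and
Proposition \ref{key}-(iii) that
\begin{equation}\label{fin}
\PP(E')\leq d^C(s^2+\e\sigma)=O(e^{-cd}\sigma)\qquad\hbox{and}\qquad\PP(E^\pm)=\frac\sigma{\sqrt\pi}+O(e^{-cd}\sigma).
\end{equation}
On $E^-\setminus E'$, the nearest point has slack at least $\tau D-G\geq\e G\geq\e^2\sigma$. Outside $E^+\cup E'$, the second nearest point has slack
at least $G-\tau D\geq\e G/(1+\e)\geq\e^2\sigma/2$, and all the following points have slack at least $3s\geq\e^2\sigma$. Integrating in $y$ and using
\eqref{mark}, we find that all the limit points of $\E[J_N]$ lie between $\PP(E^-)-\PP(E')-C\e^2\sigma$ and $\PP(E^+)+\PP(E')+C\e^2\sigma$.
The conclusion follows from \eqref{fin}.
\end{proof}

\end{document}
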